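# A Universal Law for the Critical Size of Globally Coupled Cell Populations with a Slow Mean Field near a Fold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the activity of a finite population of pulse-coupled cells can have a second, low-frequency peak that disappears at a critical population size, and we determine this size. The cells fire with a smooth bounded hazard that depends on the time since the last spike, on the mean field at that spike, and on the present mean field. This class contains Teramae's noisy integrate-and-fire model of cultured heart cells. When the mean field decays at a small rate $\lambda$, we estimate the logarithmic derivative of its stationary density pointwise on compact intervals, uniformly in the population size. For a monostable population at a small distance $\epsilon\ge\lambda^{51/50}$ from a fold, this gives the asymptotically exact critical size $N_c=\lambda\kappa/\epsilon$ whenever an explicit single-cell coefficient $\kappa$ is positive. If $\kappa<0$, no size has the second peak. For the integrate-and-fire model, $N_c$ exceeds the Fokker–Planck prediction by the factor $1+\mathrm{CV}^2$, where CV is the coefficient of variation of the interspike intervals. In general, $\kappa$ cannot be inferred from spike trains recorded at fixed mean field: cells with identical, even Poisson, spike statistics realize every real value.

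---

Populations of globally coupled elements are usually analysed in the limit of infinite size, yet a finite population can have states that this limit lacks. Pikovsky, Rateitschak and Kurths [1] found such behavior numerically in coupled bistable elements. Cohen, Soen and Braun [2] observed that small groups of cultured heart cells alternate between slow and fast firing, whereas large groups only fire fast. Teramae [3] asked what causes this transition and whether its mechanism is universal. He reproduced it in simulations of noisy integrate-and-fire cells. To explain it, he treated the mean field as slow, replaced the spike trains by Poisson processes, and truncated the Kramers–Moyal expansion. The resulting Fokker–Planck equation has a noise-induced transition [4]: its stationary density gains a second peak below a critical size.

Critical sizes have since been found in foraging and chemical models [5,6], and Ref. [6] shows that a Fokker–Planck truncation can give the wrong number of peaks. There are also a central limit theorem for age-dependent spiking populations [7], $1/N$ corrections to stationary expectations in two-time-scale mean-field models [8], and approximate mesoscopic equations for finite networks [9,10]. These results do not decide Teramae's question. The second peak lies far from the fixed point, in the tail of the distribution, and its existence depends on the sign of the derivative of the density there. Moreover, a critical size is a statement about all sizes at once. Our aim is to determine this sign for every size, directly from the microscopic dynamics, when the mean field is slow.

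We consider $N$ cells with spike times $t_i^{(n)}$ and the mean field

$$r(t)=\eta\sum_{i=1}^N\ \sum_{n:\,t_i^{(n)}<t}e^{-\lambda(t-t_i^{(n)})},\qquad \eta=\frac{\lambda}{N}.\tag{1}$$

This is $\lambda$ times the order parameter of [3]. The state of cell $i$ is $x_i=(a_i,\rho_i)$, where the age $a_i$ is the time since its last spike and $\rho_i$ is the mean field just before that spike. The cell fires at rate $h_i=h(a_i,\rho_i,r)$. We assume that $h$ is smooth for $a>0$ and $\rho,r\ge0$, and that, with $V=\log(eH/h)$,

$$\begin{gathered}0<h\le H,\qquad h\ge 1/H\ \text{ for }a\ge1,\qquad |\partial_r\log h|\le H,\\ |(a\partial_a)^j\partial_\rho^k\partial_r^l\log h|\le H_{jkl}\,V\qquad(j+k+l\ge1).\end{gathered}\tag{2}$$

It follows that the same derivatives of $h$ itself are bounded, and that $h$ is bounded below on $a\ge a_0$ for each $a_0>0$.

We first describe one cell at a frozen value of $r$. Its spikes form a renewal process with survival function $S(a)=\exp(-\int_0^ah(t,r,r)\,dt)$. Let $\omega(r)$ be its firing rate and $\nu(r)=\mathrm{CV}^2$ the squared coefficient of variation of its intervals. Put

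$$b=\omega-r,\qquad \sigma^2=\omega\nu,\qquad R(a)=\int_a^\infty S(t)\,dt .$$

The interval density is bounded, so $\sigma^2$ is bounded below. The averaged dynamics is $\dot r=\lambda b(r)$, and the word monostable refers to this equation. The coefficient that governs the size effect is

$$\kappa(r)=\frac{\omega'+\omega\nu'}{2}+\omega^2\int_0^\infty(\omega a-1)\,\partial_rh(a,\rho,r)\big|_{\rho=r}\,R(a)\,da .\tag{3}$$

We make two remarks on the model. First, it contains the model of [3] exactly. There, a Brownian motion with drift $I>0$ and diffusion constant $D$ fires at level 1 and is reset to $f(\rho)=f_0(1-e^{-\beta\rho})$, with $0<f_0<1$. The interval density is

$$q(a)=\frac{1-f}{\sqrt{4\pi Da^3}}\exp\Big(-\frac{(1-f-Ia)^2}{4Da}\Big),$$

and $h=q(a)/\int_a^\infty q$ depends only on $(a,\rho)$. For $a\le1$, the derivatives of $\log h$ in (2) are $O(1/a)$, and $V$ is of order $1/a$. For $a\ge1$, the bounds follow by differentiating

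$$\frac1h=\int_0^\infty\Big(1+\frac ta\Big)^{-3/2}\exp\Big[\frac{(1-f)^2}{4D}\Big(\frac1a-\frac1{a+t}\Big)-\frac{I^2t}{4D}\Big]dt .$$

Second, a stationary state always exists. The process is Feller, and it is tight because $\mathbb E\,r(t)\le r(0)+H$, the ages have exponential tails, and $\rho_i\le re^{\lambda a_i}$. We take any stationary state and denote the density of $r$ by $P$.

**Theorem 1.** *Let $K\subset(0,\infty)$ be a compact interval. There are $\lambda_0,C_1,C_2>0$, depending only on $K$ and the constants in (2), with the following property. For $\lambda\le\lambda_0$ and every $N\ge1$, the density $P$ is positive and Lipschitz on $K$, and at almost every $r\in K$:*

*(i) If $|b|\ge C_1(\lambda+\sqrt\eta)$, then $bP'/P\ge b^2/(C_2\eta)$.*

*(ii) Otherwise,*

$$\Big|\frac{\eta\sigma^2}{2}\frac{P'}{P}-b+\eta\kappa\Big|\le C_2\Big[\lambda^{1/40}(|b|+\lambda)+\lambda|b'|\Big].\tag{4}$$

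To describe a fold, take hazards $h_\epsilon$ that satisfy (2) uniformly and converge pointwise to $h_0$ as $\epsilon\downarrow0$. Suppose that at $\epsilon=0$ the function $b$ has exactly two zeros in $K$, both interior: a double zero $r_0$ with $b''(r_0)>0$, and a simple zero $r_+>r_0$. Let $\kappa_0$ be the value of $\kappa(r_0)$ at $\epsilon=0$. For $\epsilon>0$, suppose that the minimum of $b$ near $r_0$ equals $\epsilon$. We keep the names $r_0$ and $r_+$ for the minimum point and the zero, so that $r_+$ is the only fixed point in $K$.

**Theorem 2.** *Assume $\kappa_0\neq0$, fix $\delta\in(0,1)$, and put*

$$N_c=\lambda\kappa_0/\epsilon .\tag{5}$$

*There is a constant $C$ such that the following holds for all sufficiently small $\lambda$ and $\epsilon$ with $\epsilon\ge\lambda^{51/50}$.*

*(a) For every $N\ge(1+\delta)N_c$, and thus for every $N$ if $\kappa_0<0$, the density $P$ is strictly increasing on $K\cap(0,r_+-C\lambda]$ and strictly decreasing on $K\cap[r_++C\lambda,\infty)$.*

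*(b) For every $N\le(1-\delta)N_c$, put $\Delta=\sqrt{2(\eta\kappa_0-\epsilon)/b''(r_0)}$. Then $P$ is strictly decreasing for $|r-r_0|\le(1-\delta)\Delta$, and behaves as in (a) for $|r-r_0|\ge(1+\delta)\Delta$. In particular, it has a second peak within $\delta\Delta$ of $r_0-\Delta$.*

If $\epsilon/\lambda$ is fixed and $N_c$ is not an integer, the theorem decides every size $N\ge1$.

**Corollary.** *In the setting of Theorem 2:*

*(a) Memoryless cells, $h=\omega(r)$, have $\kappa_0=1/2$. This is the value predicted in [3].*

*(b) The integrate-and-fire cells of [3] have a fold whenever $(1+e^{-2})^{-1}<f_0<1$, and there*

$$\kappa_0=\frac{1+\nu}{2},\qquad \nu=\frac{2D}{I(1-f(r_0))}.$$

*(c) Every family $h_\epsilon$ can be modified, without changing its interval distribution at any frozen $r$, so that $\kappa_0$ takes any prescribed real value.*

The argument has two steps. In the first we prove Theorem 1, and in the second we read off the extrema of $P$. Throughout the first step, $c$ and $C$ are positive constants depending only on $K$ and (2), $\lambda$ is small, and a bar denotes the average over the cells.

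The generator of the process is

$$\mathcal L\Phi=-\lambda r\,\partial_r\Phi+\sum_i\partial_{a_i}\Phi+\sum_ih_i\big[\Phi(r+\eta,x^i)-\Phi(r,x)\big],$$

where $x^i$ is $x$ with $x_i$ replaced by $(0,r)$. Stationarity gives $\mathbb E\mathcal L\Phi=0$ when $\Phi$ and $\mathcal L\Phi$ are bounded. Taking for $\Phi$ a function of $r$ alone shows that the density $P$ exists and that

$$rP(r)=\frac1\eta\int_{r-\eta}^rJ(t)\,dt\le \frac H\eta,\qquad J(t)\,dt=\mathbb E[\bar h;\,r\in dt].\tag{6}$$

Since $J\le HP$, the density is Lipschitz near $K$. Also $\mathbb Er\le H$, and $\lambda rP(r)$ is the mean rate of upward crossings of the level $r$.

The key fact is that $\log P$ is semiconvex up to a negligible error. This will let us turn averaged information into pointwise information.

**Lemma 1.** *There is $\delta_0>0$ such that, on each interval of length $\delta_0$ centred in $K$, there is a smooth function $p=e^\psi$ satisfying, almost everywhere,*

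$$|P/p-1|+|P'/P-\psi'|\le e^{-1/\eta},\qquad cp\le J\le Cp,\tag{7}$$

$$|\psi'|\le \frac C\eta,\qquad \psi''\ge-\frac C\eta,\qquad |p^{(k)}(r)|\le C(k)\,\eta^{-k/2}\max_{|t-r|\le2\sqrt\eta}p(t).\tag{8}$$

*Proof.* Choose $r_*>0$ and $r^*$ with $K\subset[2r_*,r^*-1]$. We first show that

$$P\ge e^{-C_0/\eta}\quad\text{on }[r_*,r^*].\tag{9}$$

With probability at least $1/2$ we start at $r\le2H$. Silence for a time $C/\lambda$ then brings $r$ below $r_*$. Next let each cell fire exactly once in each of $\lceil1/(\lambda a_0)\rceil$ time slots of length $a_0$, separated by silent gaps of length $a_0$. For a small fixed $a_0$, this brings $r$ above $r^*$. The scenario lasts $O(1/\lambda)$, has probability at least $e^{-C/\eta}$, and crosses every level in $[r_*,r^*]$ upward. This proves (9).

Now use $u=\int\lambda r\,dt$ as the clock. In this clock $r$ falls at unit speed, cell $i$ fires at rate $h_i/(\lambda r)$, and the stationary law multiplied by $r$ is invariant. Let $\mathbb P^*$ be the resulting stationary path measure. Its mass is at most $H$.

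Fix a small $U$ and a large $M$, and then a small $\delta_0\le\min(U/2,r_*/8)$. For $|s|\le\delta_0$, describe a path of duration $U-s$ by its initial state, the labels $i_k$ of the firing cells, and the firing times $(1-s/U)v_k$, where $0<v_1<\dots<v_n<U$. We keep the initial state, the $i_k$ and the $v_k$ fixed, and vary $s$. At the instant $(1-s/U)v$, the mean field and the rate $dt/dv$ of physical time are

$$r^s(v)=r^0(v)+\frac{sv}{U},\qquad m^s(v)=\frac{1-s/U}{\lambda r^s(v)} .$$

Mark one cell $i$ at the end of the path, with weight $h_i/N$. The resulting measure $Q^s$ has density $e^{\ell(s)}$ with respect to a measure independent of $s$, where

$$\ell(s)=\sum_k\log(m^sh^s_{i_k})(v_k-)+\log h_i^s(U)-N\int_0^Um^s\,\overline{h^s}\,dv .$$

By invariance, the endpoint $r^0(U)+s$ has density $rJ(r)$ under $Q^s$, for every $s$.

Let $\Sigma^s$ be the sum of $V$ over the $n$ spikes and the marked cell, and put

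$$\mathcal G=\{\min r^0\ge r_*/4,\ \Sigma^0\le2M/\eta\}.$$

If $\min r^0\ge r_*/4$, all $s$-derivatives of $\log m^s$ are bounded. Each age is an integral of $m^s$ plus a nonnegative constant, so the $s$-derivatives of $\log a_j$, $\rho_j$ and $r$ are bounded too. By (2), each $V$ then changes by at most a factor 2 if $\delta_0$ is small. Since $V\ge1$, we also get $|\ell^{(k)}|\le C(k)/\eta$ on $\mathcal G$ for $k\ge1$.

Disintegrate $Q^0=\int Q_z\,dz$ according to the endpoint. For almost every $z$ and $s$, the contribution $j$ of $\mathcal G$ to $J$ is given by

$$(z+s)\,j(z+s)=\int_{\mathcal G}e^{\ell(s)-\ell(0)}\,dQ_z .$$

Fix such a $z$ near the centre of our interval. The first logarithmic derivative of the integral is a weighted mean of $\ell'$. The second is the mean of $\ell''$ plus the variance of $\ell'$. Furthermore, Taylor's formula gives

$$|\partial_s^ke^{\ell}|\le C(k)\big(|\ell'|+\eta^{-1/2}\big)^ke^{\ell}\le C'(k)\,\eta^{-k/2}\big(e^{\ell(s+\sqrt\eta)}+e^{\ell(s-\sqrt\eta)}\big).$$

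Hence $j$ satisfies the bounds (8).

A path outside $\mathcal G$ has $\min r^s<r_*/2$ or $\Sigma^s>M/\eta$. Paths whose marked cell has $V>M/(2\eta)$ contribute at most $C\eta^{-1}e^{-M/(2\eta)}$ to $rJ$, by (6). Place any other such path inside the clock interval $[0,2U]$, ending at a time in $(2U-\eta,2U]$. If its endpoint is at least $r_*$, the following event $B$ occurs: the spikes fired during $[0,2U]$ at levels $r\ge r_*/2$ either number at least $r_*/(3\eta)$ or have $\sum V>M/(2\eta)$. The exponential martingales with factors $1/U$ and $e^V$ per spike give

$$\mathbb P^*(B)\le He^{4H/(r_*\eta)}U^{r_*/(3\eta)}+He^{4eHU/(r_*\eta)-M/(2\eta)} .$$

During $(2U-\eta,2U]$ the mean field takes no value twice, because $r+u$ is constant modulo $\eta$. Averaging over the ending time therefore bounds the contribution of these paths to $rJ$ by $H\,\mathbb P^*(B)/\eta$.

We can thus choose $U$ and $M$ so that $0\le J-j\le e^{-(C_0+3)/\eta}$. By (6), (9) and $|(\log j)'|\le C/\eta$, we have $j\ge ce^{-C_0/\eta}$. Hence $J/j=1+O(e^{-3/\eta})$. Define $rp(r)=\eta^{-1}\int_{r-\eta}^rj$. Then (7) follows from (6). The bounds (8) pass from $j$ to $p$, the second because averages of log-convex functions are log-convex. ∎

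We need a few facts about the frozen cell. Its generator is $L_rg=\partial_ag+h(x,r)[g(0,r)-g(x)]$, and its stationary mean is $\langle g\rangle=\omega\int g(a,r)S(a)\,da$. From any initial state, the cell is at $(a,r)$ at time 3 with density at least $e^{-3H}/H$ for $a\in[0,1]$. Thus $e^{tL_r}g\to\langle g\rangle$ exponentially fast in the supremum norm.

Let $\tau(x,r)\in[1/H,1+H]$ be the mean time to the next spike. It satisfies

$$\partial_a\tau=h\tau-1,\qquad \tau((0,r),r)=\frac1\omega,\qquad \langle\tau\rangle=\frac{1+\nu}{2\omega},\qquad\langle h\tau^2\rangle=\frac\nu\omega,\tag{10}$$

where the last identity follows from $\langle L_r\tau^2\rangle=0$.

Fix a level $z$ in the middle half of an interval from Lemma 1. Put $\tau_i=\tau(x_i,z)$ and $\mu=b(z)/\omega(z)$, and introduce the slow coordinate

$$Y=z+z\log(r/z)-\lambda z\bar\tau .$$

Between spikes, $\dot Y=-\eta z\sum_ih(x_i,z)\tau_i$. A spike of cell $i$ changes $Y$ by $\eta\xi_i$, where $\xi_i=z\tau_i+\mu+O(|r-z|+\eta)$. Also $h(x_i,z)=h_i(1+O(|r-z|))$. Let $W$ be a Lipschitz function supported near $z$. Stationarity, applied to its primitive evaluated at $Y$, gives

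$$\mathbb E\,\frac1N\sum_ih_i\Big\{\mu_iW(Y)+\int_0^{\xi_i}\big[W(Y+\eta t)-W(Y)\big]dt\Big\}=0,\tag{11}$$

where $\mu_i=\mu+O(|r-z|+\eta)$.

**Lemma 2.** *We have $\eta|\psi'(z)|\le C(|b(z)|+\lambda+\sqrt\eta)$. If $|b(z)|\ge C_1(\lambda+\sqrt\eta)$ with $C_1$ large, then $\eta\,b(z)\psi'(z)\ge c\,b(z)^2$.*

*Proof.* Choose $C_3$ so that $|Y-r|+\eta|\xi_i|\le C_3\lambda$ for $|r-z|\le20\sqrt\lambda$, and put $w=\sqrt\eta+4C_3\lambda$. Let $\chi$ be the trapezoid that equals 1 on $[z-8w,z-3w]$ and vanishes outside $[z-9w,z-2w]$. For $|\theta|\le1$ take $W(Y)=e^{\theta Y/\eta}\chi(Y)$. The braces in (11) become

$$e^{\theta Y/\eta}\Big\{\Gamma_i\,\chi(Y)+\int_0^{\xi_i}e^{\theta t}\big[\chi(Y+\eta t)-\chi(Y)\big]dt\Big\},\qquad \Gamma_i=\mu_i+\int_0^{\xi_i}(e^{\theta t}-1)\,dt .$$

The integral inside the braces is nonnegative unless $r\in[z-4w,z-w]$, and it is always $O(\eta/w)=O(w)$. Suppose that $\Gamma_i\ge w$ for all states with $|r-z|\le10w$. Then (11) and (7) give

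$$\int_{z-7w}^{z-6w}e^{\theta r/\eta}p\,dr\le Ce^{2C_3N|\theta|}\int_{z-4w}^{z-w}e^{\theta r/\eta}p\,dr .$$

By the mean value theorem, $\psi'\ge-\theta/\eta-(C+C_3N|\theta|)/w$ somewhere in $[z-7w,z-w]$. Since $\psi''\ge-C/\eta$, we obtain

$$\eta\psi'(z)\ge-\theta-|\theta|/4-Cw .$$

If instead $\Gamma_i\le-w$ for all these states, the trapezoid reflected about $z$ gives

$$\eta\psi'(z)\le-\theta+|\theta|/4+Cw .$$

When $|\mu|/w$ is large, take $\theta=-c\mu$ with $c$ small. Then $\Gamma_i$ has the sign of $\mu$ and modulus at least $w$, which proves the second assertion. When $|\mu|$ is below a small constant, we have $\xi_i\ge c$. The two choices $\theta=\pm C(|\mu|+w)$ then prove the first assertion. For larger $|\mu|$ it follows from (8). ∎

Together with (7), this proves Theorem 1(i). For (ii), assume $|b(z)|\le C_1(\lambda+\sqrt\eta)$. Small and large populations require different arguments.

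**Lemma 3.** *If $N\le\lambda^{-9/10}$, then (4) holds at $z$ with $\psi'$ in place of $P'/P$.*

*Proof.* Put $\zeta=\lambda/\sqrt\eta$, so that $\sqrt\eta\le\zeta\le\lambda^{1/20}$. Lemma 2 and (8) give

$$|p^{(k)}(r)|\le C(k)\,\eta^{-k/2}p(z)\qquad\text{for }|r-z|\le3\sqrt\eta,\ k\ge0.\tag{12}$$

Let $\mathcal L_0$ be the sum of the frozen generators of the cells, and let $\mathcal HG=N^{-1}\sum_ih_iG(r,x^i)$. Taylor expansion in the jump of $r$ gives, to any finite order,

$$\mathcal L=\mathcal L_0+\sum_{m\ge1}\lambda^m\mathcal L_m,\qquad \mathcal L_1=(\mathcal H-r)\partial_r,\qquad \mathcal L_m=\frac{N^{1-m}}{m!}\mathcal H\partial_r^m\quad(m\ge2).$$

Call $G$ *tame* if it is a linear combination, with bounded total absolute weight, of functions of $r$ and of a bounded number of cells, each bounded together with all its derivatives in $r$ and the $\rho_i$. All bounds are to be independent of $N$, for $r$ near $K$. The operators $\partial_r$ and $\mathcal H$ preserve tameness. Write $\langle G\rangle$ for the mean over independent stationary frozen cells, and put

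$$\mathcal RG=\int_0^\infty\big(e^{t\mathcal L_0}G-\langle G\rangle\big)dt,\qquad\text{so that}\qquad \mathcal L_0\mathcal RG=\langle G\rangle-G,\quad\langle\mathcal RG\rangle=0 .$$

The operator $\mathcal R$ also preserves tameness. To see this, describe each of the cells involved by its age and by whether it has fired yet. Then $r$ and the initial $\rho_i$ are parameters that enter only through $G$ and the bounded jump rates. Uniform exponential mixing and the resolvent identity bound all derivatives in these parameters. Finally, for tame $G$,

$$\langle\mathcal HG\rangle=\omega\langle G\rangle+O(1/N),\tag{13}$$

and the same holds after differentiation in $r$. Indeed, each summand of $G$ is independent of all but boundedly many of the $h_i$.

Let $W$ be smooth and supported in $|r-z|\le2\sqrt\eta$. Let $\Phi_0(r)$ be a primitive of $W$, and define recursively

$$\Psi_k=\sum_{m=1}^k\mathcal L_m\Phi_{k-m},\qquad\Phi_k=\mathcal R\Psi_k .$$

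Each $\Psi_k$ is a combination of $W,\dots,W^{(k-1)}$ with tame coefficients. Hence $\langle\Psi_k\rangle=\sum_{j<k}A_{kj}(r)W^{(j)}$, where the $A_{kj}$ and their derivatives are bounded. The coefficients of $\Phi_{k-1}$ have mean zero for $k\ge2$, so (13) gives

$$A_{k,k-1}=O(1/N)\qquad(k\ge2),\tag{14}$$

again with all derivatives.

We compute the first coefficients. Clearly $A_{10}=b$. By (10), $\Phi_1=W\bar g$ with $g=\omega(\langle\tau\rangle-\tau)$. Denote evaluation at $x=(0,r)$ by the subscript 0. Every one-cell function $\varphi$ satisfies $\langle\mathcal H\bar\varphi\rangle=\omega\langle\varphi\rangle+\omega(\varphi_0-\langle\varphi\rangle)/N$. Since $g_0=(\nu-1)/2$, we find

$$A_{21}=\frac{\sigma^2}{2N},\qquad A_{20}=b\langle\partial_rg\rangle+\frac\alpha N,\qquad \alpha=\frac{\omega'(\nu-1)}2-\omega^2\big[(\partial_r\tau)_0-\langle\partial_r\tau\rangle\big].$$

At $\rho=r$ we have $\partial_r\tau=-S(a)^{-1}\int_a^\infty\partial_rh\,R\,dt$. The last bracket is therefore the integral in (3), and $\tfrac12(\sigma^2)'-\alpha=\kappa$.

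Now take $n=122$ and $\Phi=\sum_{k=0}^n\lambda^k\Phi_k$. Then

$$\mathcal L\Phi=\sum_{k=1}^n\lambda^k\langle\Psi_k\rangle+O(\lambda^{n+1}\|W\|_{C^n}),$$

with the remainder supported in $|r-z|\le3\sqrt\eta$. Stationarity and (7) show that

$$F=\sum_{k=1}^n\lambda^{k-1}\sum_{j<k}(-\partial_r)^j(A_{kj}p)\qquad\text{satisfies}\qquad\Big|\int WF\,dr\Big|\le C\lambda^n\sqrt\eta\,p(z)\|W\|_{C^n}.$$

In the variable $t=(r-z)/\sqrt\eta$, the function $F/p(z)$ is thus $O(\zeta^n)$ against test functions of unit $C^n$ norm. By (12), it is also bounded in every $C^m$ norm. Test it against a mollifier of width $\zeta^{1/2}$ whose moments of orders $1,\dots,n$ vanish, and against the derivative of this mollifier. We find that its value and first derivative at $t=0$ are $O(\zeta^{n/2-1})=O(\lambda^3)$. Therefore

$$|F(z)|+|F'(z)|\le C\lambda^2p(z).\tag{15}$$

By (12) and (14), the terms of $F$ with $k\ge3$ are $O(\lambda\zeta^{k-3})p(z)$ when $j=k-1$, and $O(\lambda\zeta^{k-2})p(z)$ otherwise. At $z$, the bound on $F$ consequently reads

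$$\tfrac12\eta\sigma^2p'=(b-\eta\kappa)p+O\big(\lambda\zeta p+\lambda\eta|p''|\big).$$

A further derivative costs at most a factor $C\eta^{-1/2}$ in these estimates. The bound on $F'$ thus gives $\tfrac12\eta\sigma^2p''=(bp)'+O(\zeta p)$, and hence

$$\lambda\eta|p''|\le C\big(\lambda|b'|+\zeta|b|+\lambda\zeta\big)p .$$

The last two displays prove the lemma. ∎

**Lemma 4.** *If $N\ge\lambda^{-9/10}$, then $\tfrac12\eta\sigma^2(z)\psi'(z)=b(z)+O(\lambda^{41/40})$.*

*Proof.* Put $d_0=\lambda^{19/20}\ge\sqrt\eta$. Then $|b(z)|\le Cd_0$, and Lemma 2 gives

$$|\psi'(r)|\le CN\lambda^{-1/20},\qquad|\psi(r)-\psi(z)|\le CN\lambda^{9/10}\qquad\text{for }|r-z|\le d_0.\tag{16}$$

Call a state *regular* if $|\bar g-\langle g\rangle|\le\lambda^{1/4}$ for $g=\tau$, $h$ and $h\tau^2$, all taken at the frozen level $z$. We claim that

$$\mathbb P\big(|r-z|\le d_0/4,\ \text{not regular}\big)\le p(z)\,e^{-N\lambda^{3/5}}.\tag{17}$$

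Run the stationary process for a time $T=\lambda^{-1/40}$, and put $g_t=e^{(T-t)L_z}g$. The cell average of $g_t$ starts at $\langle g\rangle+O(e^{-cT})$ and ends at $\bar g$. Its jumps are $O(1/N)$ and occur at rate at most $HN$. Duhamel's formula gives $\partial_\rho g_t=O(T)$. Its drift, the cell average of $(L_r-L_z)g_t$, is therefore $O(Td_0)$ while $|r-z|\le d_0$.

By the exponential martingale inequality, the probability of staying in this range and ending in an irregular state is at most $C\exp(-cN\lambda^{1/2}/T)$, from any initial state. By (16), the probability of starting in the range is at most $p(z)\exp(CN\lambda^{9/10})$.

A path that ends within $d_0/4$ of $z$ cannot have been above $z+d_0$, since $\lambda T\ll d_0$. If it has been below $z-d_0$, it crossed that level upward and then produced at least $N\lambda^{-1/20}/2$ spikes within time $T$. The mean number of upward crossings is at most $C\lambda T\,P(z-d_0)$. After each crossing, comparison with a Poisson variable of mean $HNT$ bounds the probability of so many spikes by $e^{-N}$. Together with (16), these bounds prove (17).

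Next put $w=\lambda^{1/5}/N$ and $d=\lambda^{41/40}$. Let $k(t)=\operatorname{sech}(t/w)\,\chi(t/d)$, where $0\le\chi\le1$ is now a smooth cutoff equal to 1 on $[-1,1]$ and supported in $[-2,2]$. For $|y-z|\le d$ define

$$Z(y)=\mathbb E\,k(\tilde Y-y),\qquad \tilde Y=Y+\lambda z\langle\tau\rangle .$$

Only states with $|r-z|\le C\lambda$ contribute. Observe that

$$N\lambda^{3/5}\ge d/w=N\lambda^{33/40}\ge N^{1/12},\qquad d/w\gg N\lambda^{9/10},\qquad 1/w\le N^2 .$$

By (16) and (17), the irregular states and the cutoff change the expectations below by $O(p(z)e^{-cd/w})$. This is negligible against all the error terms that we keep.

On regular states, $\tilde Y=r+O(\lambda^{5/4})$. Hence

$$\log\frac{Z(y)}{\pi w}=\psi(y)+O\big(\lambda^{5/4}/w+wN\lambda^{-1/20}\big)=\psi(y)+O(d^2/\eta).\tag{18}$$

Now apply (11) with $W(Y)=k(\tilde Y-y)$. The contributing regular states have $|r-z|\le4d$. On them, (10) gives

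$$\frac1N\sum_ih_i\mu_i=b(z)+O(d),\qquad \frac1N\sum_ih_i\xi_i^2=\sigma^2(z)+O(\lambda^{1/4}).$$

Expanding $W$ and using $\eta/w=\lambda^{4/5}$, we obtain

$$b(z)Z-\tfrac12\eta\sigma^2(z)Z'=O\big(d+\lambda^{1/4}\eta/w+\eta^2/w^2\big)Z=O(d)\,Z .$$

Integrating this relation and using (18) gives

$$\psi(z\pm d)-\psi(z)=\pm\frac{2b(z)\,d}{\eta\sigma^2(z)}+O(d^2/\eta).$$

Semiconvexity gives $\psi(z\pm d)-\psi(z)\ge\pm d\,\psi'(z)-Cd^2/\eta$. The two signs bound $\psi'(z)$ from above and from below, as required. ∎

In Lemma 4 the term $\eta\kappa=O(\lambda^{19/10})$ is smaller than the error. Lemmas 3 and 4, together with (7), therefore complete the proof of Theorem 1.

In the second step we locate the extrema.

*Proof of Theorem 2.* By the uniform bounds (2), the functions $b$ and $\kappa$ converge on $K$, with all derivatives, as $\epsilon\to0$. Wherever Theorem 1(i) applies, $P'$ has the sign of $b$. At all other points, $r$ is close to $r_+$ or to $r_0$.

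Near $r_+$, (4) gives $\tfrac12\eta\sigma^2P'/P=(1+o(1))b+O(\lambda)$. So $P'$ has the sign of $b$ when $|r-r_+|\ge C\lambda$.

Near $r_0$ we have

$$b=\epsilon+\big(\tfrac12+o(1)\big)b''(r_0)(r-r_0)^2,\qquad |b'|\le C\sqrt b,\qquad\lambda\le\lambda^{-1/50}b .$$

The right side of (4) is thus $O(\lambda^{1/200}b)$. Uniformly in $N$,

$$\frac{\eta\sigma^2}{2}\frac{P'}{P}=(1+o(1))\,b-(1+o(1))\,\eta\kappa_0,\qquad \eta\kappa_0=\epsilon\,\frac{N_c}{N}.\tag{19}$$

In case (a) this is positive, because $b\ge\epsilon$. In case (b) we have $\eta\kappa_0-\epsilon\ge\delta\eta\kappa_0$. Hence $b\le(1-\delta^2/2)\eta\kappa_0$ for $|r-r_0|\le(1-\delta)\Delta$, and $b\ge(1+\delta^2/2)\eta\kappa_0$ for $|r-r_0|\ge(1+\delta)\Delta$. The asserted signs follow from (19), and they imply strict monotonicity because $P$ is Lipschitz. ∎

*Proof of the Corollary.* At a fold, $\omega'=1$. For memoryless cells, $\nu=1$ and $R=e^{-\omega a}/\omega$, so the integral in (3) vanishes. This proves (a).

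For the integrate-and-fire cells, $\omega=I/(1-f)$. Under the stated condition on $f_0$, the function $r(1-f(r))$ has a nondegenerate local maximum, then a local minimum, and then increases to infinity. The fold occurs when $I$ equals the value at the local maximum, and $\epsilon>0$ corresponds to slightly larger $I$. Here $\partial_rh=0$ and $\nu=2D\omega/I^2$, so $\omega\nu'=\nu\omega'$. This proves (b).

For (c), let $\omega_0$ be the firing rate at the fold, and multiply $h_\epsilon$ by

$$\exp\big[\gamma\tanh(r-\rho)\tanh(\omega_0a-1)\big],\qquad\gamma\in\mathbb R .$$

The bounds (2) still hold with new constants, and $h(a,r,r)$ is unchanged. By (3), $\kappa_0$ changes by

$$\gamma\,\omega_0^2\int_0^\infty(\omega_0a-1)\tanh(\omega_0a-1)\,h\,R\,da .$$

The integral is positive, so every real value is attained. ∎

To summarize, the transition proposed in [3] does occur in the microscopic integrate-and-fire dynamics, for a slow mean field near a fold. In that regime its form is universal in the class (2): the additional extrema lie asymptotically on the curve $N=\lambda\kappa/(\omega-r)$. The Poisson and Fokker–Planck approximations replace $\kappa$ by $\omega'/2$. This is correct for memoryless cells, but it underestimates the critical size of the integrate-and-fire population by the factor $1+\mathrm{CV}^2$. No closure based only on spike statistics at frozen mean field can be correct throughout the class. By part (c) of the Corollary, even the existence of the transition depends on the ages at which a cell responds to the field.

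We close with comments on method and scope. The correctors of Lemma 3 follow the perturbed test function method [11]. Differentiation with respect to jump times is familiar from the Malliavin calculus for Poisson processes [12], and the use of semiconvexity to control gradients is familiar from Hamilton–Jacobi theory [13]. To our knowledge, the size-uniform estimate of Theorem 1 and the coefficient (3) are new.

Near a generic fold the second peak has exponentially small probability, by Theorem 1(i), and we make no claim about switching times. Theorem 1 itself is not restricted to folds. For example, if $\omega-r=\lambda b_1(r)$ on an interval, with $b_1$ a fixed smooth function, it gives $P'/P=2(Nb_1-\kappa)/\sigma^2+o(1)$ there for each fixed $N$. Our results do not resolve the shape of $P$ inside the small windows excluded in Theorem 2. They also do not cover local coupling, or decay rates of order one such as the value $\lambda=1$ used in the simulations of [3].

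---

[1] A. S. Pikovsky, K. Rateitschak and J. Kurths, Z. Phys. B **95**, 541 (1994).

[2] N. Cohen, Y. Soen and E. Braun, Physica A **249**, 600 (1998).

[3] J. Teramae, *System-size effects on the collective dynamics of cell populations with global coupling*, arXiv:nlin/0210048.

[4] W. Horsthemke and R. Lefever, *Noise-Induced Transitions* (Springer, 1984).

[5] T. Biancalani, L. Dyson and A. J. McKane, Phys. Rev. Lett. **112**, 038101 (2014).

[6] A. Duncan, S. Liao, T. Vejchodský, R. Erban and R. Grima, *Noise-induced multistability in chemical systems: Discrete vs continuum modeling*, arXiv:1407.8256.

[7] J. Chevallier, *Fluctuations for mean-field interacting age-dependent Hawkes processes*, arXiv:1611.02008.

[8] S. Allmeier and N. Gast, *Bias and refinement of multiscale mean field models*, arXiv:2211.11382.

[9] T. Schwalger, M. Deger and W. Gerstner, *Towards a theory of cortical columns: From spiking neurons to interacting neural populations of finite size*, arXiv:1611.00294.

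[10] G. V. Vinci, R. Benzi and M. Mattia, *Self-consistent stochastic dynamics for finite-size networks of spiking neurons*, arXiv:2112.14867.

[11] G. C. Papanicolaou, D. Stroock and S. R. S. Varadhan, *Martingale approach to some limit theorems*, Duke Univ. Math. Ser. III (1977).

[12] E. Carlen and É. Pardoux, *Differential calculus and integration by parts on Poisson space*, in *Stochastics, Algebra and Analysis in Classical and Quantum Dynamics* (Kluwer, 1990).

[13] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control* (Birkhäuser, 2004).
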